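\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tV}{\widetilde{\mathcal{V}}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{\Large\bf A short proof of well-posedness for mean-field anticipated BSDEs
driven by fractional Brownian motion}
\author{Claude}
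\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the well-posedness theorem of Douissi, Wen and Shi for
mean-field anticipated backward stochastic differential equations driven by fractional
Brownian motion with Hurst parameter $H>1/2$. As in their work, the generator is
Lipschitz, and solutions are functions of time and of a Gaussian state $\eta_t$. For
existence, the generator must preserve this class of processes, a property on which
the original proof also relies. First, the linear equation is solved by a Hermite
expansion, without any It\^o formula. Then, one contraction inequality gives existence,
uniqueness and the a priori estimate, the last without the degenerate weight
$t^{2H-1}$. Finally, an example shows that existence can fail when the generator does
not preserve the class.
\end{abstract}

\textbf{Keywords}: Mean-field BSDE; Anticipated BSDE; Fractional Brownian motion;
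Hermite expansion.

\textbf{2020 Mathematics Subject Classification}: 60H10, 60H07, 60G22.

\section{Introduction}

Let $B^H$ be a fractional Brownian motion (fBm), that is, a centered Gaussian process with
\[
\E[B^H_tB^H_s]=\tfrac12\big(t^{2H}+s^{2H}-|t-s|^{2H}\big),\qquad s,t\ge0 .
\]
We always take $1/2<H<1$. In this range $B^H$ is neither a semimartingale nor a Markov
process, and its increments are positively correlated.

The theory of nonlinear backward stochastic differential equations (BSDEs) goes back to
Pardoux and Peng \cite{PP}. Mean-field BSDEs are due to Buckdahn, Djehiche, Li and Peng
\cite{BDLP}, and anticipated BSDEs to Peng and Yang \cite{PY}. Nonlinear BSDEs driven by
fBm were studied by Hu and Peng \cite{HP} and by Maticiuc and Nie \cite{MN}, and their
anticipated version by Wen and Shi \cite{WS}. Douissi, Wen and Shi \cite{DWS} combined
these features in the equation
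\begin{equation}\label{bsde}
\left\{\begin{aligned}
&Y_t=g(\eta_T)+\int_t^T\ff_s(Y,Z)\,ds-\int_t^TZ_s\,dB^H_s,&& t\in[0,T],\\
&Y_t=g(\eta_t),\qquad Z_t=h(\eta_t),&& t\in[T,T+K],
\end{aligned}\right.
\end{equation}
whose driver is
\[
\ff_s(Y,Z)=\E'\big[f(s,\eta_s,Y'_s,Z'_s,Y_s,Z_s,
Y'_{s+\delta(s)},Z'_{s+\zeta(s)},Y_{s+\delta(s)},Z_{s+\zeta(s)})\big].
\]
Here $\eta$ is a Gaussian process, primes denote independent copies, $\E'$ integrates
over these copies, and the stochastic integral is a divergence. Their main result
\cite[Theorem 3.3]{DWS} gives existence, uniqueness and an a priori estimate for
Lipschitz $f$.

Their proof starts from the linear theory in \cite{WS} and from the It\^o product formula
for fBm. The resulting energy inequality controls only $\E\int t^{2H-1}|Z_t|^2dt$. To
compensate for the weight, the proof subdivides the time interval, uses a nonlinear
integral inequality from \cite{MN}, and obtains the estimate by a separate Gronwall
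argument. The shorter proof of \cite[Theorem 3.6]{DWS}, like the one in \cite{ZMI}, uses
the same calculus and needs the Lipschitz constant in $z$ to vanish like $t^{H-1/2}$. For
equations without anticipation and mean field, \cite{MN} also treats the weight by a large
exponential factor. Another route is Bender's transfer to a Brownian BSDE \cite{B14},
which Fan and Wu \cite{FW} extended to distribution dependent equations without
anticipation.

Our observation is that the weight never has to appear. The driver $F$ of a linear
equation acts on the solution through the bound
\[
\|Y_t\|_{L^2}+\|Z_t\|_{L^2}\le \mathrm{const}\int_t^T(s-t)^{-H}\|F_s\|_{L^2}\,ds
\qquad\text{(zero terminal value)},
\]
and the kernel is integrable because $H<1$. Hence the map from one driver to the next is a
contraction in an exponentially weighted $L^2$ norm, on all the intervals $[t,T]$ at once.
Existence, uniqueness and the estimate all follow from this. We prove the linear theory
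from the definition of the divergence, using only basic facts about Hermite polynomials.

Several ingredients are familiar. The operator $P_{t,s}$ below is the quasi-conditional
expectation of Hu and {\O}ksendal \cite{HO}, which is written as a heat semigroup in
\cite{HP,MN}. Testing against Wick powers is a form of the $S$-transform method of Bender
\cite{B05,B14}. Combining a gradient bound with a weakly singular Volterra inequality is
the usual treatment of semilinear parabolic equations \cite{He}, and exponential weights are
standard for BSDEs \cite{EPQ}.

One hypothesis needs care. In \cite{DWS} the generator is called
``$C^{0,1}_{pol}$-continuous'', and this is used to regard the frozen driver as a
deterministic function of $(t,\eta_t)$. We state that property explicitly, as (M), and use it
only for existence. If the phrase is read merely as smoothness in the real variables, the
existence claim is false (Example~\ref{ex}).

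Section 2 collects the Gaussian facts that we need. Section 3 contains the theorem and its
whole proof. Section 4, which that proof does not use, discusses condition (M).

\section{Preliminaries}

The facts in this section are standard; see \cite[Chapters 1 and 5]{Nu} and
\cite[Chapters 2 and 3]{Ja}.

\subsection{Fractional Brownian motion}

Fix $T>0$ and $K\ge0$. Let $(\cF_t)$ be the completed filtration of $B^H$, and write
$\|\cdot\|$ for the norm of $L^2(\Omega)$. With $\phi(x)=H(2H-1)|x|^{2H-2}$, let $\cH$ be
the completion of the step functions on $[0,T]$ under
\[
\langle\psi,\chi\rangle_\cH=\int_0^T\!\!\int_0^T\phi(s-r)\psi_r\chi_s\,dr\,ds .
\]
Since $\phi$ is locally integrable, $L^2(0,T)$ embeds continuously in $\cH$. The Wiener
integral $\psi\mapsto B^H(\psi)$ is an isometry from $\cH$ into $L^2(\Omega)$. Let
$\mathcal P_T$ be the set of polynomials in the variables $B^H(\psi)$. The Malliavin
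derivative $D^H$ acts on $\mathcal P_T$ by the chain rule, with $D^HB^H(\psi)=\psi$.

\begin{definition}\label{div}
For $u\in L^2(\Omega;\cH)$ and $G\in L^2(\cF_T)$, we write $G=\int_0^Tu_s\,dB^H_s$ if
\[
\E[G\Phi]=\E\langle D^H\Phi,u\rangle_\cH\qquad\text{for all }\Phi\in\mathcal P_T .
\]
The integral over $[t,T]$ is the integral of $u\mathbf 1_{[t,T]}$.
\end{definition}

\subsection{Wick powers}

The Wick powers of a centered Gaussian variable $N$ are the Hermite polynomials in $N$
defined by $\exp(aN-\frac12a^2\E N^2)=\sum_{n\ge0}a^nN^{\diamond n}/n!$. If $N\neq0$, they
form an orthogonal basis of the space of square integrable functions of $N$. For a centered
Gaussian pair $(N,M)$,
\begin{equation}\label{wick}
\E[N^{\diamond n}M^{\diamond j}]=n!\,(\E[NM])^n\,\mathbf 1_{\{j=n\}} .
\end{equation}
Put $\Phi_{n,\psi}=B^H(\psi)^{\diamond n}/n!$ and $\Phi_{-1,\psi}=0$. These variables span
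$\mathcal P_T$, depend continuously in $L^2(\Omega)$ on $\psi\in\cH$, and satisfy
$D^H\Phi_{n,\psi}=\Phi_{n-1,\psi}\,\psi$. So in Definition~\ref{div} it suffices to take
$\Phi=\Phi_{n,\psi}$ with $\psi$ a step function. For fixed $n$, the closed span of these
variables is the $n$th Wiener chaos, and $L^2(\cF_T)$ is the orthogonal sum of the chaoses.

\section{Well-posedness}

Let $\eta_0\in\R$, and let $b,\sigma$ be continuous deterministic functions on $[0,T+K]$,
with $\sigma$ nowhere zero on $[0,T]$. Set
\[
X_t=\int_0^t\sigma_s\,dB^H_s,\qquad \eta_t=\eta_0+\int_0^tb_s\,ds+X_t,\qquad v_t=\E X_t^2 .
\]
The functions $\delta,\zeta:[0,T]\to[0,\infty)$ are continuous. We assume that there is
$L\ge0$ such that, for $\rho\in\{\delta,\zeta\}$, $t\in[0,T]$ and all integrable $q\ge0$,
\begin{equation}\label{delay}
t+\rho(t)\le T+K,\qquad \int_t^Tq(s+\rho(s))\,ds\le L\int_t^{T+K}q(s)\,ds .
\end{equation}

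We call $U$ a \emph{state process} if $U_t=u(t,\eta_t)$, $dt\otimes d\PP$-a.e., for some
Borel function $u$. Let $\cV$ be the set of those on $[0,T+K]$ with $u\in C^{1,3}_{pol}$ and
$\partial_tu\in C^{0,1}_{pol}$, where ``pol'' means that the function and the indicated
derivatives grow at most polynomially. For a fixed $\beta\ge0$, let $\tV$ and $\tV^H$ be the
completions of $\cV$ for the squared norms
\[
\int_0^{T+K}e^{\beta t}\|U_t\|^2dt\qquad\text{and}\qquad
\int_0^{T+K}t^{2H-1}e^{\beta t}\|U_t\|^2dt .
\]
Test functions are dense in $L^2$ of any finite Borel measure on the plane. Hence each
completion consists of all the state processes of finite norm, and $\tV\subset\tV^H$. The
subscript $[0,T]$ denotes the corresponding spaces on $[0,T]$.

\begin{definition}
A solution of \eqref{bsde} is a pair $(Y,Z)\in\tV\times\tV^H$ for which \eqref{bsde} holds
almost surely at each $t$.
\end{definition}

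The following assumptions are taken from \cite{DWS}.
\begin{itemize}
\item[(H1)] $g,h\in C^2_{pol}(\R)$.
\item[(H2)] The generator $f(t,x,y',z',y,z,\theta',\vartheta',\theta,\vartheta)$ takes values in
$L^2(\cF_t)$. Its last four arguments are square integrable random variables, and the others
are real. The drivers $\ff(Y,Z)$ are measurable adapted processes, and
$f_0(t,x)=f(t,x,0,\dots,0)$ has polynomial growth. There is $C\ge0$ such that, with $\Delta$
denoting increments at fixed $(t,x)$,
\[
|\Delta f|\le C\Big(|\Delta y'|+|\Delta z'|+|\Delta y|+|\Delta z|
+\E'\big[|\Delta\theta'|+|\Delta\vartheta'|\,\big|\,\cF_t\big]
+\E\big[|\Delta\theta|+|\Delta\vartheta|\,\big|\,\cF_t\big]\Big).
\]
\end{itemize}
Hypothesis (H2) of \cite{DWS} also contains the $C^{0,1}_{pol}$ clause. The first step of the
proof there treats $\ff_t(y,z)$ as a $C^{0,1}_{pol}$ function of $(t,\eta_t)$, so that
\cite[Proposition 2.5]{DWS} can be applied to it. We keep only the following part of this
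requirement.
\begin{itemize}
\item[(M)] For all $y,z\in\cV$, the driver $\ff(y,z)$ is a state process.
\end{itemize}

\begin{theorem}\label{main}
Assume \eqref{delay}, {\rm(H1)} and {\rm(H2)}. Then \eqref{bsde} has at most one solution, and
it has one if {\rm(M)} holds. Every solution satisfies, for all $t\in[0,T]$,
\begin{equation}\label{est}
\E\Big(e^{\beta t}|Y_t|^2+\int_t^Te^{\beta s}|Z_s|^2ds\Big)\le R\,\Theta(t),
\end{equation}
where $R$ depends only on $C,L,H,T,K,\sigma$, and
\[
\Theta(t)=\E\Big(e^{\beta T}|g(\eta_T)|^2+\int_t^Te^{\beta s}|f_0(s,\eta_s)|^2ds
+\int_T^{T+K}e^{\beta s}\big(|g(\eta_s)|^2+s^{2H-1}|h(\eta_s)|^2\big)ds\Big).
\]
\end{theorem}

The estimate of \cite[Theorem 3.3]{DWS} is \eqref{est} with $s^{2H-1}|Z_s|^2$ in place of
$|Z_s|^2$. It follows from \eqref{est}, because $s^{2H-1}\le T^{2H-1}$ on $[0,T]$.

\subsection{The linear equation}

Let $\xi$ be a square integrable function of $\eta_T$, and consider
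\begin{equation}\label{lin}
Y_t=\xi+\int_t^TF_s\,ds-\int_t^TZ_s\,dB^H_s .
\end{equation}
For $\lambda>0$ we put
\[
[U]_t=\Big(\int_t^{T+K}e^{2\lambda s}\|U_s\|^2ds\Big)^{1/2},
\]
where a process given only on $[0,T]$ is extended by zero.

A square integrable function of $\eta_s$ has an expansion $U=\sum_na_nX_s^{\diamond n}$, and
$\|U\|^2=\sum_n n!\,a_n^2v_s^n$. For $0\le t\le s\le T$ define
\[
P_{t,s}U=\sum_{n\ge0}a_nX_t^{\diamond n},\qquad
Q_{t,s}U=\sigma_t\sum_{n\ge1}na_nX_t^{\diamond(n-1)},
\]
the latter only for $t<s$. When $F$ is a state process, the candidate solution on $[0,T]$ is
\begin{equation}\label{mild}
Y_t=P_{t,T}\xi+\int_t^TP_{t,s}F_s\,ds,\qquad Z_t=Q_{t,T}\xi+\int_t^TQ_{t,s}F_s\,ds .
\end{equation}
Denote by $\xi_n,F_n(t),y_n(t),z_n(t)$ the coefficients in the expansions of
$\xi,F_t,Y_t,Z_t$. For $t>0$, formula \eqref{mild} says that
\begin{equation}\label{coef}
y_n(t)=\xi_n+\int_t^TF_n(s)\,ds\quad(n\ge0),\qquad z_{n-1}(t)=n\sigma_ty_n(t)\quad(n\ge1).
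\end{equation}

\begin{lemma}\label{bounds}
Let $t\in[0,T]$, and let $F$ be a state process on $[0,T]$ with $[F]_t<\infty$. Then
\eqref{mild} defines state processes on $[t,T]$, and
\begin{equation}\label{linest}
e^{\lambda t}\|Y_t\|\le e^{\lambda T}\|\xi\|+\sqrt T\,[F]_t,\qquad
[Y]_t+[Z]_t\le c\,\big(e^{\lambda T}\|\xi\|+\lambda^{H-1}[F]_t\big),
\end{equation}
where $c$ depends only on $H,T,\sigma$.
\end{lemma}

\begin{proof}
Let $\underline\sigma=\min_{[0,T]}|\sigma|$ and
$\kappa=\max_{[0,T]}|\sigma|/\underline\sigma$. Since $\phi>0$ and $\sigma$ has constant sign,
for $r<s$ we have
\begin{equation}\label{var}
v_s-v_r\ge\underline\sigma^2(s^{2H}-r^{2H})\ge\underline\sigma^2s^{2H-1}(s-r)
\ge\underline\sigma^2(s-r)^{2H}.
\end{equation}
In particular $\|P_{r,s}U\|\le\|U\|$, and the first bound follows from the Cauchy--Schwarz
inequality. Next, \eqref{wick} gives
$\|Q_{r,s}U\|^2=\sigma_r^2\sum_n n!\,a_n^2\,nv_r^{n-1}$. As $nv_r^{n-1}(v_s-v_r)\le v_s^n$, we get
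\begin{equation}\label{kernel}
\|P_{r,s}U\|+\|Q_{r,s}U\|\le(T^H+\kappa)(s-r)^{-H}\|U\| .
\end{equation}
With $\gamma=\underline\sigma^2T^{2H-1}$, \eqref{var} also gives
\[
\int_0^Tnv_r^{n-1}dr\le\int_0^Tn\big(v_T-\gamma(T-r)\big)^{n-1}dr\le v_T^n/\gamma,
\qquad\text{so}\qquad
\int_0^T\|Q_{r,T}\xi\|^2dr\le\kappa^2T^{1-2H}\|\xi\|^2 .
\]
Thus the terms of \eqref{mild} containing $\xi$ contribute at most
$(\sqrt T+\kappa T^{1/2-H})e^{\lambda T}\|\xi\|$ to $[Y]_t+[Z]_t$. By \eqref{kernel}, the norm at
time $r$ of each integral term, multiplied by $e^{\lambda r}$, is at most
\[
(T^H+\kappa)\int_r^T(s-r)^{-H}e^{-\lambda(s-r)}\;e^{\lambda s}\|F_s\|\,ds .
\]
This is a convolution, and $\int_0^\infty u^{-H}e^{-\lambda u}du=\Gamma(1-H)\lambda^{H-1}$.
Young's inequality in $L^2(t,T)$ gives the second bound. It also shows that the integral
defining $Z_r$ converges in $L^2(\Omega)$ for a.e.\ $r$.
\end{proof}

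\begin{proposition}\label{linear}
\leavevmode
\begin{itemize}
\item[\rm(a)] If $F\in\tV_{[0,T]}$, the pair \eqref{mild} belongs to
$\tV_{[0,T]}\times\tV_{[0,T]}$ and satisfies \eqref{lin} for every $t\in[0,T]$.
\item[\rm(b)] Let $F$ be a measurable adapted process with $[F]_t<\infty$ for all $t>0$. If
$(Y,Z)\in\tV_{[0,T]}\times\tV^H_{[0,T]}$ satisfies \eqref{lin} for $t\in(0,T]$, then $F$ is a
state process and \eqref{mild} holds for a.e.\ $t$.
\end{itemize}
\end{proposition}

\begin{proof}
For a step function $\psi$, put
\[
k(t)=\int_0^T\phi(t-r)\psi_r\,dr,\qquad m(t)=\E[X_tB^H(\psi)]=\int_0^t\sigma_sk(s)\,ds .
\]
The function $k$ is continuous. By \eqref{wick}, $\E[Y_t\Phi_{n,\psi}]=y_n(t)m(t)^n$, and
likewise for $Z_t$ and $\xi$. For $t>0$ we have $Z\mathbf 1_{[t,T]}\in L^2(\Omega\times[0,T])$.
So, by Definition~\ref{div}, equation \eqref{lin} at a time $t>0$ at which $Y_t$ is a function of
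$\eta_t$ means exactly that
\begin{equation}\label{test}
y_n(t)m(t)^n=\xi_nm(T)^n
+\int_t^T\Big(\E[F_s\Phi_{n,\psi}]-z_{n-1}(s)m(s)^{n-1}k(s)\Big)ds
\end{equation}
for all $n\ge0$ and all step functions $\psi$. Here and below, terms containing $m^{n-1}$ are
absent when $n=0$.

(a) The pair lies in the stated space by Lemma~\ref{bounds}. By \eqref{coef}, the integrand in
\eqref{test} is $-(y_nm^n)'$, which proves \eqref{lin} for $t>0$. As $t\downarrow0$, dominated
convergence gives $Y_t\to Y_0$ in $L^2(\Omega)$ and $Z\mathbf 1_{[t,T]}\to Z$ in
$L^2(\Omega;\cH)$. So the identity in Definition~\ref{div} holds at $t=0$ as well.

(b) For $\psi\equiv1$, the $C^1$ function $m$ has no zero in $(0,T]$. Hence \eqref{test} shows
that, after a change on a null set, $y_n$ is locally absolutely continuous on $(0,T]$ and
$y_n(T)=\xi_n$. Differentiating \eqref{test} for a general $\psi$, we find for a.e.\ $t$
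\begin{equation}\label{diff}
\E[F_t\Phi_{n,\psi}]+y_n'(t)m(t)^n=\big(z_{n-1}(t)-n\sigma_ty_n(t)\big)\,m(t)^{n-1}k(t).
\end{equation}
One null set serves for all $n$ and all step functions with rational values and jump points. By
bounded a.e.\ approximation, it then serves for all step functions.

Fix $t>0$ outside this set. In \eqref{diff}, everything except $k(t)$ depends continuously on
$\psi\in\cH$. Now take
\[
\psi_\eps=1+\eps^{1-2H}\mathbf 1_{[t-\eps,t]},\qquad 0<\eps<t .
\]
Then $\|\psi_\eps-1\|_\cH=\eps^{1-H}\to0$, whereas replacing $1$ by $\psi_\eps$ increases $k(t)$
by exactly $H$. Subtract \eqref{diff} for $\psi\equiv1$ from \eqref{diff} for $\psi_\eps$, and let
$\eps\to0$. This gives $z_{n-1}(t)=n\sigma_ty_n(t)$ for $n\ge1$.

The right side of \eqref{diff} therefore vanishes for every $\psi$. By \eqref{wick}, the
projection of $F_t$ on the $n$th chaos is then $-y_n'(t)X_t^{\diamond n}$. So $F$ is a state
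process with $F_n=-y_n'$, and \eqref{coef} holds.
\end{proof}

\subsection{The nonlinear equation}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\hat Y=Y-\bar Y$ and $\hat Z=Z-\bar Z$ be differences of state processes. Conditional
expectations are contractions of $L^2$, and primed variables have the same laws as unprimed ones.
So (H2) gives
\begin{equation}\label{lip}
\|\ff_s(Y,Z)-\ff_s(\bar Y,\bar Z)\|
\le2C\big(\|\hat Y_s\|+\|\hat Z_s\|+\|\hat Y_{s+\delta(s)}\|+\|\hat Z_{s+\zeta(s)}\|\big).
\end{equation}
Since $e^{2\lambda s}$ is increasing, \eqref{delay} yields, with $C_1=2C(1+\sqrt L)$,
\begin{equation}\label{lip2}
[\ff(Y,Z)-\ff(\bar Y,\bar Z)]_t\le C_1\big([\hat Y]_t+[\hat Z]_t\big),\qquad t\in[0,T].
\end{equation}

Let $F$ be a state process on $[0,T]$ with $[F]_t<\infty$ for all $t>0$. Define $(Y^F,Z^F)$ by
\eqref{mild} with $\xi=g(\eta_T)$ before time $T$, and as $(g(\eta_t),h(\eta_t))$ on $[T,T+K]$. Set
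\[
I(F)=\ff(Y^F,Z^F).
\]
Choose $\lambda_0>0$ with $cC_1\lambda_0^{H-1}\le\frac12$, and take $\lambda=\lambda_0+\beta/2$.
Then \eqref{linest} and \eqref{lip2} give, for all $t\in[0,T]$,
\begin{equation}\label{contr}
[I(F)-I(\bar F)]_t\le\tfrac12[F-\bar F]_t,\qquad [I(0)]_t^2\le R_0\,\Theta(t).
\end{equation}
For the first inequality, apply \eqref{linest} to the difference, which has $\xi=0$ and vanishes
after $T$. For the second, compare $I(0)$ with $\ff(0,0)=f_0(\cdot,\eta)$. Then use
$e^{\beta s}\le e^{2\lambda s}\le e^{2\lambda_0(T+K)}e^{\beta s}$, and $s^{2H-1}\ge T^{2H-1}$ for
$s\ge T$. The constant $R_0$ depends only on $C,L,H,T,K,\sigma$. Also $\Theta(0)<\infty$, by
polynomial growth.

\emph{Existence.} Assume (M). By \eqref{lip2} and the density of $\cV$, the map $\ff$ sends
$\tV\times\tV$ into $\tV_{[0,T]}$. Thus $I$ is a contraction of the Hilbert space
$(\tV_{[0,T]},[\,\cdot\,]_0)$. If $F$ is its fixed point, then $(Y^F,Z^F)$ solves \eqref{bsde} by
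Proposition~\ref{linear}(a).

\emph{Uniqueness and the estimate.} Let $(Y,Z)$ be any solution, and let $F=\ff(Y,Z)$. For $t>0$
we have $[Y]_t+[Z]_t<\infty$, so $[F]_t<\infty$ by \eqref{lip2}. By Proposition~\ref{linear}(b),
$F$ is a state process and $(Y,Z)=(Y^F,Z^F)$ a.e. Hence $F=I(F)$, and \eqref{contr} gives
\[
[F]_t\le2[I(0)]_t\le2\sqrt{R_0\Theta(t)} .
\]
This holds first for $t>0$, and then for $t=0$ by monotone convergence. So $F\in\tV_{[0,T]}$, and
by \eqref{contr} there is at most one such fixed point. Proposition~\ref{linear}(a) and the
equation now show that $Y_t=Y^F_t$ a.s.\ for every $t$. Inserting the bound on $[F]_t$ in
\eqref{linest} proves \eqref{est}.
\end{proof}

\begin{remark}
The Lipschitz condition (H3) of the second approach in \cite{DWS} implies the one in (H2). So
Theorem~\ref{main} also covers \cite[Theorem 3.6]{DWS}, with the $C^{0,1}_{pol}$ clause again
understood as (M). We used no smoothness of $g$, $h$ or $f$: for $g$, $h$ and $f_0$, measurability
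and $\Theta(0)<\infty$ are enough.
\end{remark}

\section{The role of condition (M)}

Bender and Viitasaari \cite{BV} proved that linear BSDEs driven by fBm have no solution for some
square integrable terminal values. Here the terminal value is a function of $\eta_T$, but the
driver can create a similar obstruction.

\begin{example}\label{ex}
Take $\eta=B^H$, $T=K=1$, $\delta=\zeta\equiv1$, $g(x)=x$, $h=0$ and $f=\E[\theta\,|\,\cF_t]$.
Then \eqref{delay}, (H1) and (H2) hold. Moreover, $f$ is linear in $\theta$ and does not depend on
its real arguments $x,y',z',y,z$. Nevertheless, \eqref{bsde} has no solution.

Indeed, the driver of a solution would be $F_t=\E[B^H_{t+1}\,|\,\cF_t]$. By
Proposition~\ref{linear}(b), $F_t$ would be a function of $B^H_t$ for a.e.\ $t\in(0,1)$. For such a
$t$ we get $F_t=\E[B^H_{t+1}\,|\,B^H_t]=aB^H_t$ with a constant $a$. Hence
$\E[B^H_{t+1}B^H_r]=a\,\E[B^H_tB^H_r]$ for $0<r<t$. Differentiating twice in $r$ gives
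\[
(1-a)\,\phi(r)+a\,\phi(t-r)=\phi(t+1-r),\qquad 0<r<t .
\]
The right side is bounded. Letting $r\downarrow0$ forces $a=1$, while letting $r\uparrow t$ forces
$a=0$, a contradiction.
\end{example}

The proof of Theorem~\ref{main} also decides existence when (M) is not assumed.

\begin{proposition}
Assume \eqref{delay}, {\rm(H1)} and {\rm(H2)}. Let $\Pi$ be the orthogonal projection onto
$\tV_{[0,T]}$ for the norm $[\,\cdot\,]_0$. Then $\Pi\circ I$ has a unique fixed point $F^*$ in
$\tV_{[0,T]}$, and \eqref{bsde} has a solution if and only if $I(F^*)$ is a state process.
\end{proposition}

\begin{proof}
By \eqref{contr}, $\Pi\circ I$ is a contraction. If $I(F^*)$ is a state process, then
$I(F^*)=F^*$, and Proposition~\ref{linear}(a) gives a solution. Conversely, we saw that the driver
of a solution is a fixed point of $I$ in $\tV_{[0,T]}$. It therefore equals $F^*$, and so does
$I(F^*)$.
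\end{proof}

\begin{remark}
The Lipschitz condition entered the proof only through \eqref{lip}. Consider a deterministic
measurable generator, with $f_0$ of polynomial growth, that is uniformly Lipschitz in the real
quantities
\[
Y'_t,\ Z'_t,\ Y_t,\ Z_t,\ Y'_{t+\delta(t)},\ Z'_{t+\zeta(t)},\
\E[Y_{t+\delta(t)}\,|\,\eta_t],\ \E[Z_{t+\zeta(t)}\,|\,\eta_t].
\]
It satisfies both \eqref{lip} and (M). Under \eqref{delay} and (H1), all the conclusions of
Theorem~\ref{main} therefore hold for it.
\end{remark}

\begin{thebibliography}{99}

\bibitem{B05} C. Bender, Explicit solutions of a class of linear fractional BSDEs,
Systems Control Lett. 54 (2005) 671--680.

\bibitem{B14} C. Bender, Backward SDEs driven by Gaussian processes,
Stochastic Process. Appl. 124 (2014) 2892--2916.

\bibitem{BV} C. Bender, L. Viitasaari, A general non-existence result for linear BSDEs driven by
Gaussian processes, Stochastic Process. Appl. 127 (2017) 1204--1233.

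\bibitem{BDLP} R. Buckdahn, B. Djehiche, J. Li, S. Peng, Mean-field backward stochastic
differential equations: a limit approach, Ann. Probab. 37 (2009) 1524--1565.

\bibitem{DWS} S. Douissi, J. Wen, Y. Shi, Mean-field anticipated BSDEs driven by fractional
Brownian motion and related stochastic control problem, Appl. Math. Comput. 355 (2019) 282--298.
Statement numbers refer to arXiv:1804.10482.

\bibitem{EPQ} N. El Karoui, S. Peng, M.C. Quenez, Backward stochastic differential equations in
finance, Math. Finance 7 (1997) 1--71.

\bibitem{FW} X. Fan, J.-L. Wu, Distribution dependent BSDEs driven by Gaussian processes,
arXiv:2302.03412 (2023).

\bibitem{He} D. Henry, Geometric Theory of Semilinear Parabolic Equations, Lecture Notes in Math.
840, Springer, 1981.

\bibitem{HO} Y. Hu, B. {\O}ksendal, Fractional white noise calculus and applications to finance,
Infin. Dimens. Anal. Quantum Probab. Relat. Top. 6 (2003) 1--32.

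\bibitem{HP} Y. Hu, S. Peng, Backward stochastic differential equation driven by fractional
Brownian motion, SIAM J. Control Optim. 48 (2009) 1675--1700.

\bibitem{Ja} S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

\bibitem{MN} L. Maticiuc, T. Nie, Fractional backward stochastic differential equations and
fractional backward variational inequalities, J. Theoret. Probab. 28 (2015) 337--395.

\bibitem{Nu} D. Nualart, The Malliavin Calculus and Related Topics, 2nd ed., Springer, 2006.

\bibitem{PP} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation,
Systems Control Lett. 14 (1990) 55--61.

\bibitem{PY} S. Peng, Z. Yang, Anticipated backward stochastic differential equations,
Ann. Probab. 37 (2009) 877--902.

\bibitem{WS} J. Wen, Y. Shi, Anticipative backward stochastic differential equations driven by
fractional Brownian motion, Statist. Probab. Lett. 122 (2017) 118--127.

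\bibitem{ZMI} P. Zhang, N.A. Mohamed, A.I.N. Ibrahim, Anticipated BSDEs driven by fractional
Brownian motion with time-delayed generator, arXiv:2305.13568 (2023).

\end{thebibliography}

\end{document}
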